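# A Quasi-Polynomial Approximation Scheme for a Class of Multistage Hybrid Systems With Exogenous Uncertainty

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider networks of operations whose completion times obey max-plus dynamics and whose service times are controlled so as to trade processing cost against earliness and tardiness. The precedence relation is fixed and acyclic, but otherwise arbitrary. Arrival times and cost functions are exogenous random data with any joint law, accessed through a conditional simulator, and the controller decides in real time when each operation ends. Suppose that the horizon is finite and that the costs are nonnegative, bounded and Lipschitz, convex and nonincreasing in the service times, and unimodal in the completion times. We construct a causal controller which, on servers faster by a factor $1+\varepsilon$, has expected cost at most $(1+\varepsilon)J^*+\delta$, where $J^*$ is the optimum over all causal policies. For fixed $\varepsilon$, its computational effort is quasi-polynomial in the number of operations, the bounds on the data, and $1/\delta$. For power-law processing costs no extra speed is needed, and the result extends to continuously variable processing rates.

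*Index Terms*—Approximation scheme, hybrid system, max-plus dynamics, stochastic optimal control.

## I. INTRODUCTION

In many manufacturing systems, the physical state of a job evolves continuously while it is processed, and its progress from one workcenter to the next is governed by discrete events. Longer processing improves quality or saves energy, but it delays every operation downstream. Choosing processing times is therefore an optimal control problem for a hybrid system.

Cassandras, Pepyne, and Wardi [4] analyzed this problem for one server and a known arrival sequence. For a class of separable costs, they proved that the optimum is unique even though the problem is neither convex nor smooth. They also decomposed it into busy periods and blocks, which led to efficient algorithms [7]. They closed with three directions for further work: multistage processes, uncertainty, and controls that vary while a job is in service. This paper treats the three together.

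Deterministic multistage problems have been studied through network flows and convex programming [8], [10]. Much less is known under uncertainty. Receding horizon controllers are studied in [3] and [9], monotonicity of optimal service rates in [19], and dynamic programming over the states of a project network in [1]. A related network problem with a single random disruption is NP-hard [20]. For the objective of delay plus energy, constant-factor guarantees are known for identical jobs in a tandem line [18]. They are also known, in steady state, for networks with Poisson arrivals and exponential work, where the factor for quadratic power is about $1.618$ [13].

General sampling methods allow dependent data, but their effort is exponential in the number of decision epochs [12], [17]. This dependence has been removed for optimal stopping [6] and, more recently, for sparse packing problems [5] and multistage convex programs [21]. The last two results allow an additive error of order $\varepsilon T$ over $T$ epochs with normalized data, at an effort exponential in a power of $1/\varepsilon$. Their bounds become exponential in $T$ again when the total error must remain bounded.

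Our problem has a further difficulty. What is known when an operation ends depends on *when* it ends, and hence on all earlier controls. Completion times are stopping times, and an average of stopping times need not be a stopping time. Thus, averaging good schedules does not give an admissible schedule.

The contributions of the paper are as follows. First, we compute, one scenario at a time, randomized schedules that are nearly optimal and nearly causal, using nested simulation of only polylogarithmic depth. Second, we construct a causal substitute for averaging, which we call a *soft quantile*. It converts nearly causal schedules into an exactly causal policy, and the errors do not accumulate along paths of the network. Together these give an approximation scheme with relative error (Theorem 2.1). Third, for power-law costs, including the example $1/u+(x-d)^2$ of [4], we remove the small increase in server speed that the general theorem requires (Theorems 6.1 and 6.2). To our knowledge, no approximation scheme with subexponential effort was known for networks of unbounded depth and width with dependent data.

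Several ingredients are borrowed. Pricing the use of future information goes back at least to [16], and exponential potentials are used as in [15]. Recursive evaluation of an iterative method along simulated histories appears in [5] and [21]. Time-indexed relaxations, rounding by a common random threshold, and analysis with extra speed are standard; see [14], [2], and [11], respectively. The soft quantile and the controller built on it appear to be new.

Section II formulates the problem and states the main result. Section III constructs the nearly causal schedules, and Section IV develops the soft quantile. Section V defines the controller and proves the main result. Section VI treats power-law costs.

## II. PROBLEM FORMULATION

There are $n$ *operations*. Operation $v$ has a given set $\mathcal P(v)\subseteq\{1,\dots,v-1\}$ of predecessors and an arrival time $a_v\ge0$. Its starting time $y_v$, service time $u_v\ge0$, and completion time $x_v$ satisfy

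$$y_v=\max\Big(a_v,\ \max_{p\in\mathcal P(v)}x_p\Big),\qquad x_v=y_v+u_v. \tag{1}$$

The model of [4] is the chain $\mathcal P(v)=\{v-1\}$. In a flow line, job $i$ at stage $j$ is an operation $(i,j)$ with predecessors $(i-1,j)$ and $(i,j-1)$. Assembly, fork-join, and kanban constraints add further predecessors.

Operation $v$ incurs a processing cost $\theta_v(u_v)$ and a completion cost $\psi_v(x_v)$. The data $a_v,\theta_v,\psi_v$ are measurable functions of a random *scenario* $\omega$. At time $t$ the controller has observed a *history* $h_t=h_t(\omega)$, which determines $h_s$ for $s\le t$. Scenarios and histories lie in standard Borel spaces. Each $a_v$ is a stopping time, i.e., the event $\{a_v\le t\}$ is determined by $h_t$. The cost functions may be revealed early, gradually, or never. The uncertainty is *exogenous*: the controls affect neither $\omega$ nor $h_t$.

*Definition 1:* A *policy* is a family of stopping times $x_v$ with $x_v\ge y_v$ for all $v$. It may use a random seed that is independent of $\omega$.

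Thus, a service time is not frozen when service begins. The controller lets the physical process run and decides when to stop it. For $\sigma\ge1$, define

$$J_\sigma=E\sum_{v=1}^n\big[\theta_v(\sigma u_v)+\psi_v(x_v)\big]. \tag{2}$$

This is the cost of the policy on servers that are $\sigma$ times faster. We write $J=J_1$ and let $J^*$ be the infimum of $J$ over all policies.

*Assumption* **A1**: Each $\theta_v:[0,\infty)\to[0,B]$ is convex, nonincreasing, and $C$-Lipschitz.

*Assumption* **A2**: Each $\psi_v:[0,H]\to[0,B]$ is $C$-Lipschitz. It is nonincreasing up to some point $d_v(\omega)\in[0,H]$ and nondecreasing after it.

*Assumption* **A3**: We have $a_v\le H$, and policies must satisfy $x_v\le H$.

*Assumption* **A4**: A simulator is available which, given $t$ and $h_t$, returns a fresh scenario drawn from the conditional law of $\omega$ given $h_t$.

The bounds $B,C,H$ are known constants. No independence, stationarity, or Markov property is assumed.

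*Example:* The causal optimum cannot be approximated by the optimum with known data, even for one server. (We use the costs of Section VI here.) Jobs 1 and 2 arrive at time $0$ and have $\theta(u)=1/u$ and $\psi=0$. Job 3 has $\theta=0$ and $\psi(x)=p^{-2}(x-a_3)^+$. It arrives without warning, at time $1$ with small probability $p$ and at time $1/p$ otherwise. If $a_3$ were known, dividing $[0,a_3]$ equally between the first two jobs would cost at most $8p$ on average. A causal policy that ends job 1 before time $1$ pays at least $1$. One that does not pays at least $\min_u(1/u+p^{-2}u)=2/p$ with probability $p$. Hence $J^*\ge1$.

Given a tolerance $\delta>0$, we measure the size of the problem by

$$Z=n\Big(2+\frac{B+CH}{\delta}\Big).$$

A *step* is a simulator call, a uniform random draw, an evaluation of the data of a scenario, a real arithmetic operation (including $\exp$ and $\ln$), or the solution of a linear program of size polynomial in $Z/\varepsilon$.

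*Theorem 2.1:* Under Assumptions **A1**–**A4**, for every $\varepsilon\in(0,1/2]$ and $\delta>0$ there is a policy with

$$J_{1+\varepsilon}\le(1+\varepsilon)J^*+\delta$$

that uses at most

$$\exp\Big((\varepsilon^{-1}\ln Z)^{O(1/\varepsilon)}\Big) \tag{3}$$

steps on every sample path. The implied constant is absolute.

For fixed $\varepsilon$, the bound (3) is quasi-polynomial in $Z$. It remains so when $\delta$ is inverse polynomial in $n$, and when a rare event can cost polynomially more than $J^*$.

In Sections III–V we assume $\varepsilon\le1/10$. Both $\varepsilon$ and $\delta$ are rescaled at the end.

## III. NEARLY CAUSAL PLANS

### A. Discretization and Relaxation

Set $c=\ln(1/\varepsilon)$ and $T=\max\{1,\lceil nCH(c+1)/\delta\rceil\}$. Take $H/T$ as the unit of time. The horizon becomes $T$, and the Lipschitz constant becomes $C_0=CH/T$, where

$$nC_0(c+1)\le\delta. \tag{4}$$

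Replace each $a_v$ by $\lceil a_v\rceil$ and require integer completion times. A policy for this *grid problem* is also a policy for the original problem, where its service times are no shorter and its cost is no larger.

Conversely, choose a nonrandomized policy of cost at most $J^*+\delta$ and round its completion times up. The result is a grid policy, and each service time and completion time changes by less than one unit. By (4), its cost $J^0$ satisfies

$$J^0\le J^*+2\delta. \tag{5}$$

We work with the grid problem until the end of Section V.

*Definition 2:* A *plan* for scenario $\omega$ is a family $\mu=(\mu_v)$ of probability distributions on integer pairs $(y,x)$ with $a_v\le y\le x\le T$, such that

$$Y_v(t)\le X_p(t)\qquad\text{for all }t\text{ and all }p\in\mathcal P(v). \tag{6}$$

Here $Y_v$ and $X_v$ are the distribution functions of $y$ and $x$ under $\mu_v$. The cost of the plan is

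$$L(\mu,\omega)=\sum_v\int[\theta_v(x-y)+\psi_v(x)]\,d\mu_v .$$

The plans for a scenario form a nonempty polytope, on which $L$ is linear with values in $[0,2nB]$.

*Definition 3:* For integers $0\le t,\ell\le T$, the quantities

$$\mu_v\{x\le t,\ x-y\le\ell\},\qquad \mu_v\{y+\ell\le t,\ x-y>\ell\} \tag{7}$$

are called *tests of date $t$*. Given $\eta>0$, two plans *agree up to $t$* if each test of date at most $t$ takes values within $\eta/2$ on the two plans.

There are $m=2n(T+1)^2$ tests. We denote them by $f_e(\mu)$ and their dates by $t(e)$. The value of $\eta$ is fixed in Section IV.

The policy in (5) defines a plan $\mu^0(\omega)$ consisting of point masses. Both events in (7) can be decided by time $t$. Therefore, $f_e(\mu^0)$ is a function of $h_{t(e)}$.

### B. The Planner

Fix an integer $K\ge1$, and set $\gamma=\sqrt{\varepsilon/K}$ and $N=\lceil e^{2\gamma K}\rceil$. Given a complete scenario $\omega$, the *planner* computes plans $\mu^1,\dots,\mu^K$ in $K$ rounds. Write $S_e^k=\sum_{i=1}^kf_e(\mu^i)$. Round $k+1$ is as follows.

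1) For each $t=0,\dots,T$, draw $N$ fresh scenarios from the simulator at $h_t(\omega)$. Run the first $k$ rounds of the planner independently on each. Let $S_e^{k,t,i}$, $i=1,\dots,N$, be the resulting sums.

2) Compute the prices
$$\hat\pi_e=\frac1N\sum_{i=1}^N\sinh\gamma\big(S_e^k-S_e^{k,t(e),i}\big).$$

3) Let $\mu^{k+1}$ be the lexicographically first plan for $\omega$ that minimizes
$$L(\mu,\omega)+\frac{2\gamma\delta}{m}\sum_e\hat\pi_ef_e(\mu).$$

The output is the plan $\mu=K^{-1}\sum_{k=1}^K\mu^k$. By induction on the number of rounds, one run takes at most $(1+(T+1)N)^K$ steps times a polynomial in $m$.

*Theorem 3.1:* If $\omega$ has the true law, the output satisfies

$$E\,L(\mu,\omega)\le e^{\varepsilon}(J^*+4\delta). \tag{8}$$

Moreover, fix $t$, draw $\omega'$ from the simulator at $h_t(\omega)$, and run the planner independently on $\omega'$. The two outputs fail to agree up to $t$ with probability at most

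$$16KmZ\exp\big(-\eta\sqrt{\varepsilon K}/4\big). \tag{9}$$

*Proof:* For each $e$, introduce an independent run on a scenario drawn at $h_{t(e)}(\omega)$, and mark its variables by primes. Given $h_{t(e)}$, the two runs are independent and identically distributed. Let $D_e^k=S_e^k-S_e'^k$ and

$$\Phi_k=\sum_{i=1}^kE\,L(\mu^i,\omega)+\frac\delta m\sum_eE\cosh\gamma D_e^k .$$

For $|s|\le1$ and $\gamma\le1/2$, Taylor's theorem gives

$$\cosh(z+\gamma s)\le(1+\gamma^2)\cosh z+\gamma s\sinh z .$$

Let $\pi_e$ be the conditional expectation of $\sinh\gamma D_e^k$ given $\omega$ and the unprimed run. It is a function of $S_e^k$ and $h_{t(e)}$. Exchanging the two runs shows that

$$E\big[(D_e^{k+1}-D_e^k)\sinh\gamma D_e^k\big]=2E\big[\pi_ef_e(\mu^{k+1})\big].$$

Hence

$$\Phi_{k+1}\le(1+\gamma^2)\Phi_k+E\Big[L(\mu^{k+1},\omega)+\frac{2\gamma\delta}m\sum_e\pi_ef_e(\mu^{k+1})\Big]. \tag{10}$$

Given $\omega$ and the first $k$ rounds, $\hat\pi_e$ is an average of $N$ independent variables with mean $\pi_e$ and magnitude at most $e^{\gamma K}$. Thus $E|\hat\pi_e-\pi_e|\le1$, and replacing $\pi_e$ by $\hat\pi_e$ changes the last term of (10) by at most $2\gamma\delta\le\delta$.

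After this replacement, Step 3 allows us to bound that term by its value at $\mu^0$. Since $\sinh$ is odd, $E[\hat\pi_e\mid h_{t(e)}]=0$. Since $f_e(\mu^0)$ is a function of $h_{t(e)}$, the price terms at $\mu^0$ have mean zero. Therefore,

$$\Phi_{k+1}\le(1+\gamma^2)\Phi_k+J^0+\delta .$$

As $\Phi_0=\delta$, we obtain $\Phi_K\le e^\varepsilon K(J^0+2\delta)$. Together with (5), this proves (8).

Since $J^0\le2nB$, the same bound gives $\sum_eE\cosh\gamma D_e^K\le4KmZ$. By Markov's inequality,

$$\sum_eP\big(|D_e^K|>\eta K/4\big)\le8KmZe^{-\gamma\eta K/4}.$$

Finally, consider the two runs in the statement and a test with $t(e)\le t$. Compare each of them with a third run drawn at their common history $h_{t(e)}$. Each of the two differences has the law of $D_e^K$, so the triangle inequality and a union bound give (9). ∎

## IV. SOFT QUANTILES AND THEIR PROPERTIES

For a distribution function $F$, let $Q_r(F)=\min\{t:F(t)\ge r\}$. If plans were exactly causal, one could draw a single uniform level $r$ and end every operation $v$ at $Q_r(X_v)$. With nearly causal plans this fails. An error $\eta$ in $X_v$ can move its quantile by much more than the service time of $v$. The errors also cannot be added along a path, because the value of $1/\eta$ that we can afford is only polylogarithmic.

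We therefore need a statistic that stays between two nearby quantiles, depends only on the past of the distribution, and responds to displacements of mass like a well-spread average.

### A. Construction

Define

$$M=\lceil\log_2(T+c)\rceil,\quad \beta=\Big(\frac\varepsilon M\Big)^{1/\varepsilon},\quad \Lambda=\frac{6M^2}{\varepsilon\beta},\quad \eta=\frac{\varepsilon^3}{240M\Lambda^2}. \tag{11}$$

Let $q(s)=3/4$ for $s\le\beta$ and $q(s)=(3/4)(\beta/s)^\varepsilon$ for $s>\beta$. Let $\varphi(s)=\int_0^sq$. For $s,z\ge0$,

$$q(s')\le e^{\varepsilon z}q(s)\qquad\text{whenever }s'\ge e^{-z}s. \tag{12}$$

Integrating (12) over $s'\in(0,s]$, and evaluating at $s=1$, gives

$$\varphi(s)\le\frac{sq(s)}{1-\varepsilon},\qquad q(1)=\frac{3\varepsilon}{4M},\qquad\varphi(1)\le\frac\varepsilon M. \tag{13}$$

In this section, $F$ and $G$ denote measures with finite support in $[0,T]$, identified with their distribution functions. We write $|G|$ for the total mass of $G$, and a prime denotes a right derivative in $t$. For $j=0,\dots,M$, define

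$$F_j(t)=\int_0^\infty F(t-2^jz)e^{-z}\,dz .$$

These functions are Lipschitz, they satisfy $F\ge F_0\ge\dots\ge F_M$, and

$$F_j'(t)=2^{-j}(F-F_j)(t)=2^{-j}\int_{[0,t]}e^{-(t-s)/2^j}F(ds). \tag{14}$$

When $F$ is a probability measure, set $R_0=F_0$ and

$$\Delta_j=R_{j-1}-F_j,\qquad R_j=R_{j-1}-\varphi(\Delta_j),\qquad j=1,\dots,M. \tag{15}$$

By induction, $F_j\le R_j\le F$ and $0\le\Delta_j\le F-F_j$. Write $R=R_M$, $q_0=1$, and $q_j=q(\Delta_j)$ for $j\ge1$. Then $R$ is a continuously differentiable function of $(F_0,\dots,F_M)$, with partial derivatives

$$w_j=q_j\prod_{i>j}(1-q_i).$$

These are positive and sum to one. Thus $R$, and likewise each $R_j$, is monotone and nonexpansive in the maximum norm of $(F_0,\dots,F_M)$. Moreover,

$$\rho:=R'=\sum_jw_jF_j'$$

is positive wherever $F$ is positive.

*Definition 4:* For $0<r\le1-2\varepsilon$, the *soft quantile* $g_r(F)$ is the unique $t$ with $R(t)=r$.

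*Lemma 4.1:* The soft quantile exists and satisfies

$$Q_r(F)\le g_r(F)\le Q_{r+2\varepsilon}(F)+c .$$

If $\tilde F(t)\le F(t)$ for all $t$, then $g_r(\tilde F)\ge g_r(F)$.

*Proof:* By (13) and (15), $F_0-\varepsilon\le R\le F$. Also $F_0(t+c)\ge(1-e^{-c})F(t)\ge F(t)-\varepsilon$. Hence $R(t+c)\ge F(t)-2\varepsilon$, which gives existence and both bounds. The last assertion follows from the monotonicity of $R$. ∎

### B. Influence of a Part of the Distribution

The next lemma shows that a very small amount of mass has little influence on a soft quantile.

*Lemma 4.2:* At $t=g_r(F)$ with $\varepsilon\le r\le1-2\varepsilon$, we have $\sum_j2^{-j}w_j\le\Lambda\rho$.

*Proof:* Let $\kappa_j=2^{-j}\prod_{i>j}(1-q_i)$, and let $j$ be an index at which it attains its maximum $\kappa$. We claim that there is an $i\ge1$ with $\kappa_i\ge\kappa/2$ and $F-F_i\ge\beta$.

If $j=M$, take $i=M$. Since $t\le T+c\le2^M$, (14) gives $F-F_M\ge F/e\ge\varepsilon/e\ge\beta$.

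If $j<M$, take $i=j+1$. The relation $\kappa_j=2(1-q_i)\kappa_i$ gives $\kappa_i\ge\kappa/2$. Since $\kappa_j\ge\kappa_i$, it also gives $q_i\le1/2$. Therefore $F-F_i\ge\Delta_i>\beta$.

It follows that $\rho\ge q_i\kappa_i(F-F_i)\ge q(1)\beta\kappa/2$. On the other hand, $\sum_j2^{-j}w_j\le(M+1)\kappa$. The result follows from (11) and (13). ∎

The following lemma shows that, on average over $r$, no mass has much more influence than its own weight. This is the reason for the choice of $q$, and it is what keeps the loss in cost to a factor $1+O(\varepsilon)$.

*Lemma 4.3:* Let the weights $w_j$ be those of $F$. For any measure $G$, define $\rho_G=\sum_jw_jG_j'$. Then

$$\int_0^\infty\rho_G(t)\,dt\le\frac{|G|}{1-\varepsilon}.$$

*Proof:* We first show by induction that $R_j'\ge2^{-j-1}(F-R_j)$. For $j=0$ this follows from (14). For $j\ge1$, the induction hypothesis and (13) give

$$\begin{aligned}R_j'&=(1-q_j)R_{j-1}'+q_j2^{-j}(F-F_j)\\&\ge2^{-j}(F-R_{j-1}+q_j\Delta_j)\\&\ge2^{-j-1}\big(F-R_{j-1}+\varphi(\Delta_j)\big)=2^{-j-1}(F-R_j).\end{aligned}$$

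Consequently,

$$\Delta_j'=R_{j-1}'-F_j'\ge-2^{-j}\Delta_j. \tag{16}$$

By linearity, we may assume that $G$ is a unit mass at a point $s$. Then

$$\int_0^\infty\rho_G\,dt=\int_0^\infty e^{-z}\sum_jw_j(s+2^jz)\,dz .$$

Fix $z$ and put $\bar q_i=q_i(s+2^iz)$. For $i>j$, (16) implies $\Delta_i(s+2^iz)\ge e^{-z}\Delta_i(s+2^jz)$. By (12), $q_i(s+2^jz)\ge e^{-\varepsilon z}\bar q_i$. Therefore,

$$\sum_jw_j(s+2^jz)\le e^{\varepsilon z}\sum_je^{-\varepsilon z}\bar q_j\prod_{i>j}(1-e^{-\varepsilon z}\bar q_i)\le e^{\varepsilon z},$$

because the last sum telescopes. Integrating against $e^{-z}$ completes the proof. ∎

Call $(F,G)$ a *pair* if $F$ is a probability measure and both $G$ and $F-G$ are nonnegative measures. Its *share* at level $r$ is

$$W(r)=\frac{\rho_G(t)}{\rho(t)}\in[0,1],\qquad t=g_r(F).$$

Let $I=[\varepsilon,1-3\varepsilon]$. We next bound the shares of all nearby pairs simultaneously. It is essential that the integral bound below has no additive error.

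*Lemma 4.4:* For every pair $(F,G)$ there is a function $\overline W:I\to[0,1]$ such that

$$\int_I\overline W(r)\,dr\le(1+3\varepsilon)|G|$$

and the following holds. Let $r\in I$, and let $(\tilde F,\tilde G)$ be any pair whose distribution functions are within $\eta$ of those of $(F,G)$ on $(-\infty,g_r(\tilde F)]$. Then its share satisfies $\tilde W(r)\le\overline W(r)+\varepsilon$.

*Proof:* Write $t=g_r(F)$ and $\tau=g_r(\tilde F)$.

Suppose first that $|G|\le\varepsilon/(2\Lambda)$. By (14) and Lemma 4.2,

$$\tilde W(r)\le\Lambda\tilde G(\tau)\le\Lambda(|G|+\eta)\le\varepsilon ,$$

so we take $\overline W=0$.

Now suppose that $|G|>\varepsilon/(2\Lambda)$. Put $\zeta=\varepsilon/(10\Lambda)$ and $V=F+\sum_jF_j$. The function $V$ is nondecreasing, with values in $[0,3M]$. Call $r$ *regular* if

$$V(g_{r+\eta}(F))-V(g_{r-\eta}(F))\le\zeta/2 .$$

The integral of the left side over $I$ is at most $6M\eta$. Hence the irregular levels have measure at most

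$$12M\eta/\zeta=\varepsilon^2/(2\Lambda)\le\varepsilon|G| .$$

Set $\overline W=W$ at regular levels and $\overline W=1$ elsewhere. The substitution $r=R(t)$ and Lemma 4.3 give $\int_IW\le|G|/(1-\varepsilon)$. This proves the integral bound.

It remains to bound $\tilde W(r)$ for regular $r$. At time $\tau$, each of $F,G,F_j,G_j$, and therefore $R$, is within $\eta$ of its counterpart with a tilde. Thus $|R(\tau)-r|\le\eta$, and both $\tau$ and $t$ lie in $[g_{r-\eta}(F),g_{r+\eta}(F)]$. The increments of $G$ and $G_j$ are dominated by those of $F$ and $F_j$. Since $\eta\le\zeta/2$, each of $\tilde F,\tilde G,\tilde F_j,\tilde G_j$ at $\tau$ is therefore within $\zeta$ of the corresponding quantity without a tilde at $t$.

It follows that the values of $\Delta_j$ differ by at most $2\zeta$. By (14), the values of $F_j'$, and those of $G_j'$, differ by at most $2^{1-j}\zeta$. Both $\ln q$ and $\ln(1-q)$ are $(1/\beta)$-Lipschitz, so the values of $\ln w_j$ differ by at most $2M\zeta/\beta\le\chi$, where $\chi=\zeta\Lambda=\varepsilon/10$. By Lemma 4.2,

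$$\tilde\rho_{\tilde G}(\tau)\le e^{\chi}\big(\rho_G(t)+2\chi\rho(t)\big),\qquad\tilde\rho(\tau)\ge e^{-\chi}(1-2\chi)\rho(t).$$

Since $\chi\le1/100$, we conclude that $\tilde W(r)\le(1+5\chi)(W(r)+2\chi)\le W(r)+\varepsilon$. ∎

The construction makes $\overline W(r)$ a jointly measurable function of $r$ and the pair.

### C. Service Times

We can now compare the gap between the soft quantiles of start and completion with the processing cost of a plan. The comparison holds for every plan that agrees with the given one over the past.

*Theorem 4.1:* Let $\mu$ be a plan, let $v$ be an operation, and let $\theta$ satisfy **A1**. There is a function $\Theta:I\to[0,\infty)$, depending only on $\mu_v$ and $\theta$, such that

$$\int_I\Theta(r)\,dr\le(1+5\varepsilon)\int\theta(x-y)\,d\mu_v \tag{17}$$

and the following holds. Let $r\in I$, and let $\tilde\mu$ be a plan, for any scenario, that agrees with $\mu$ up to an integer $t\ge\min\{T,g_r(\tilde X_v)\}$. Then

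$$\theta\Big(\frac{g_r(\tilde X_v)-g_r(\tilde Y_v)}{1-\varepsilon}\Big)\le\Theta(r). \tag{18}$$

*Proof:* For $\lambda\ge0$, let $F^\lambda$ be the law of $\min(x,y+\lambda)$ under $\mu_v$. Let $G^\lambda$ be the part of this law on which $x-y\le\lambda$, so that

$$|G^\lambda|=\mu_v\{x-y\le\lambda\}.$$

Let $\overline W^\lambda$ be the function that Lemma 4.4 assigns to this pair. Define $(\tilde F^\lambda,\tilde G^\lambda)$ from $\tilde\mu_v$ in the same way, and put $g(\lambda)=g_r(\tilde F^\lambda)$. Then $g(0)=g_r(\tilde Y_v)$, and $g(\lambda)\le g_r(\tilde X_v)$ by Lemma 4.1.

For $s\ge0$, the number $G^\lambda(s)$ is a test of the first kind in (7), with $\ell=\lfloor\lambda\rfloor$ and date $\lfloor s\rfloor$. The number $(F^\lambda-G^\lambda)(s)$ is zero if $s<\lambda$. Otherwise it is a test of the second kind, with $\ell=\lfloor\lambda\rfloor$ and date $\lfloor s-\lambda\rfloor+\lfloor\lambda\rfloor\le s$. Indices above $T$ may be replaced by $T$. Hence the two pairs are within $\eta$ on $(-\infty,t]$, and everywhere if $t\ge T$. Lemma 4.4 applies and gives

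$$\tilde W^\lambda(r)\le\overline W^\lambda(r)+\varepsilon. \tag{19}$$

Next, $\tilde F^{\lambda+h}(s)\le\tilde F^\lambda(s)\le\tilde F^{\lambda+h}(s+h)$ for $h>0$. Thus $g$ is nondecreasing and $1$-Lipschitz. Consider a noninteger $\lambda$ at which $g$ has a derivative $a\in[0,1]$. For this paragraph, abbreviate $(\tilde F^\lambda,\tilde G^\lambda)$ to $(F,G)$ and put $\tau=g(\lambda)$. Decreasing $\lambda$ by a small $h>0$ leaves $G$ fixed and moves $F-G$ to the left by $h$. So

$$\begin{aligned}\tilde F_j^{\lambda-h}(g(\lambda-h))&=G_j(\tau-ah)+(F_j-G_j)(\tau+(1-a)h)+o(h)\\&\ge F_j(\tau)+h\big[(1-a)F_j'(\tau)-G_j'(\tau)\big]+o(h).\end{aligned}$$

Here we used that the left derivative of $G_j$ is at most its right derivative. The value of $R$ at the soft quantile remains equal to $r$. Weighting the last inequality by $w_j$ and summing therefore gives $(1-a)\rho-\rho_G\le0$. In other words, $a\ge1-\tilde W^\lambda(r)$.

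Let $U=g_r(\tilde X_v)-g_r(\tilde Y_v)\ge0$. Integrating over $\lambda\in[0,b]$ and using (19), we obtain

$$U\ge(1-\varepsilon)b-\int_0^b\overline W^\lambda(r)\,d\lambda$$

for every $b>0$. Hence

$$\Big(b-\frac U{1-\varepsilon}\Big)^+\le\frac1{1-\varepsilon}\int_0^b\overline W^\lambda(r)\,d\lambda. \tag{20}$$

By **A1**, $\theta(u)=\theta(\infty)+\int(b-u)^+\nu(db)$ for a nonnegative measure $\nu$ on $(0,\infty)$. Define

$$\Theta(r)=\theta(\infty)+\frac1{1-\varepsilon}\int\nu(db)\int_0^b\overline W^\lambda(r)\,d\lambda .$$

Then (18) follows from (20). Finally, (17) follows from Lemma 4.4, the identity

$$\int_0^b|G^\lambda|\,d\lambda=\int\big(b-(x-y)\big)^+d\mu_v,$$

and the inequality $(1+3\varepsilon)/(1-\varepsilon)\le1+5\varepsilon$. ∎

## V. A NEAR-OPTIMAL CAUSAL CONTROLLER

### A. The Controller

Set $N_1=\lceil n(T+1)Z\rceil$. Let $K$ be the least positive integer for which (9) is at most $1/(n(T+1)N_1Z)$.

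Initially, the controller draws one level $r$ uniformly from $I$. Write

$$\bar g(F)=\min\{T,\lceil g_r(F)\rceil\}.$$

At each time $t=0,\dots,T$, it examines the operations in the order $v=1,\dots,n$. Suppose that $v$ started at $y_v\le t$ and has not ended. The controller draws $N_1$ fresh scenarios from the simulator at $h_t$ and runs the planner on each. A resulting plan $\tilde\mu$ *approves* $v$ if

$$\bar g(\tilde Y_v)\ge y_v\qquad\text{and}\qquad\bar g(\tilde X_v)\le t. \tag{21}$$

The controller ends $v$ at time $t$ if some plan approves it, or if $t=T$.

In words, an operation ends as soon as its actual service interval contains the interval assigned to it in some simulated future. The rule uses only the observed history and independent random draws, so it defines a policy.

### B. Performance

For the analysis only, let $\mu$ be the output of an independent run of the planner on the true scenario $\omega$. We call it the *reference plan*.

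*Lemma 5.1:* With probability at least $1-2/Z$, the following hold for all $v$.

1) $x_v\le\bar g(X_v)$.

2) At time $x_v$, operation $v$ is approved by a plan that agrees with $\mu$ up to $x_v$.

*Proof:* We may imagine that $N_1$ plans are drawn for every $(v,t)$, whether or not they are used. By Theorem 3.1 and the choice of $K$, with probability at least $1-1/Z$ every plan drawn at a time $t$ agrees with $\mu$ up to $t$.

Fix $(v,t)$. Condition on $h_t$, on $r$, and on all earlier draws of the controller. These determine whether $v$ is in service and, if it is, the value of $y_v$. The earlier draws depend on $\omega$ only through $h_t$. Hence, under this conditioning, the reference plan and the $N_1$ new plans are independent and identically distributed. If each satisfies (21) with probability $p$, then the probability that only the reference plan does so is

$$p(1-p)^{N_1}\le\frac1{N_1+1}.$$

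With probability at least $1-1/Z$, this happens for no $(v,t)$.

Assume that both favorable events occur, and argue by induction on $v$. Lemma 4.1 and (6) give $\bar g(Y_v)\ge a_v$ and $\bar g(Y_v)\ge\bar g(X_p)\ge x_p$ for $p\in\mathcal P(v)$. Therefore,

$$y_v\le\bar g(Y_v)\le\bar g(X_v).$$

If $v$ ends before $\bar g(X_v)$, then it ends before $T$, and so it ends by approval. Otherwise, the reference plan satisfies (21) at $t=\bar g(X_v)$, and hence so does one of the drawn plans. Both assertions follow. ∎

*Proof of Theorem 2.1:* Work on the event of Lemma 5.1. Fix $v$, and let $\tilde\mu$ be the approving plan. By (21) and Lemma 4.1,

$$u_v\ge\bar g(\tilde X_v)-\bar g(\tilde Y_v)\ge g_r(\tilde X_v)-g_r(\tilde Y_v)-(c+1).$$

Let $\sigma=1/(1-\varepsilon)\le2$. Apply Theorem 4.1 to the reference plan and the true cost function $\theta_v$, with $t=x_v$. This gives

$$\theta_v(\sigma u_v)\le\Theta_v(r)+2C_0(c+1). \tag{22}$$

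Next, $x_v\ge\bar g(\tilde X_v)\ge Q_r(\tilde X_v)$. Since $X_v(t)$ is a test of date $t$, agreement implies $X_v(x_v)\ge r-\eta$. Together with Lemmas 4.1 and 5.1, this yields

$$Q_{r-\eta}(X_v)\le x_v\le Q_{r+2\varepsilon}(X_v)+c+1 .$$

Write $\psi_v=\psi_v^-+\psi_v^+$, where

$$\psi_v^-(x)=\psi_v(\min(x,d_v))-\psi_v(d_v),\qquad\psi_v^+(x)=\psi_v(\max(x,d_v)).$$

By **A2**, both parts are nonnegative, the first is nonincreasing, and the second is nondecreasing. Hence

$$\psi_v(x_v)\le\psi_v^-(Q_{r-\eta}(X_v))+\psi_v^+(Q_{r+2\varepsilon}(X_v))+C_0(c+1). \tag{23}$$

The right sides of (22) and (23) are nonnegative and depend only on $(\omega,\mu,r)$. The level $r$ is independent of $(\omega,\mu)$ and has density $1/(1-4\varepsilon)$ on $I$. The integral over $I$ of the first two terms on the right of (23) is at most $\int\psi_v\,dX_v$. The complement of the event in Lemma 5.1 contributes at most $2nB\cdot2/Z\le4\delta$ to the expected cost. Using (4), (8), and (17), we obtain

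$$J_\sigma\le\frac{1+5\varepsilon}{1-4\varepsilon}\,e^\varepsilon(J^*+4\delta)+7\delta\le(1+20\varepsilon)J^*+20\delta .$$

Since $J_\sigma$ is nonincreasing in $\sigma$, running the construction with $\varepsilon/20$ and $\delta/20$ gives the asserted cost bound.

It remains to count steps. The numbers $T$, $m$, and $N_1$ are polynomial in $Z/\varepsilon$, and $M=O(\ln(Z/\varepsilon))$. By (9) and (11),

$$K=O\Big(\frac1{\varepsilon\eta^2}\ln^2\frac Z{\varepsilon\eta}\Big)=(\varepsilon^{-1}\ln Z)^{O(1/\varepsilon)},\qquad\ln N=O(\sqrt K).$$

The controller calls the planner at most $n(T+1)N_1$ times. It finds each $\bar g$ by evaluating (15) at the integers $0,\dots,T$. The total is $(1+(T+1)N)^K$ times a polynomial in $Z/\varepsilon$, which is of the form (3). ∎

*Remark 5.1:* The precedence structure enters the analysis of the controller only through the induction in Lemma 5.1, and that induction has no error term. This is why the depth of the network does not affect the relative error.

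## VI. A PROBLEM CLASS WITH POWER-LAW COSTS

We now dispense with both the extra speed and the horizon. Fix constants $\alpha,\alpha'>0$, let $D\ge2$ be a known bound, and replace **A1**–**A3** by the following.

*Assumption* **C1**: $\theta_v(u)=b_vu^{-\alpha}$, where $a_v,b_v\in[0,D]$ may be random. If $b_v=0$, then $\theta_v\equiv0$.

*Assumption* **C2**: Each $\psi_v:[0,\infty)\to[0,\infty)$ is nonincreasing up to a point $d_v(\omega)\in[0,D]$ and nondecreasing after it. On each interval $[0,x]$, its values and its Lipschitz constant are at most $(D+x)^{\alpha'}$.

This class contains the costs $1/u$ and $(x-d_v)^2$ used in [4], with bounded random arrival times and due dates. It also contains weighted flow time. Let $Z'=nD(2+1/\delta)$. Implied constants in this section may depend on $\alpha$ and $\alpha'$.

*Theorem 6.1:* Under Assumptions **C1**, **C2**, and **A4**, for every $\varepsilon\in(0,1/2]$ and $\delta>0$ there is a policy with

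$$J\le(1+\varepsilon)J^*+\delta$$

whose number of steps is bounded by (3) with $Z'$ in place of $Z$. All its service times are at least $(Z')^{-O(1)}$.

*Proof:* See the Appendix.

Finally, let the control act continuously on the physical state. In the *variable-rate problem*, operation $v$ has a state $z_v$ satisfying

$$\dot z_v=s_v(t),\qquad z_v(y_v)=0 .$$

The rate $s_v\ge0$ is any progressively measurable process, and $v$ may end at any stopping time at which $z_v\ge1$. The processing cost $\theta_v(u_v)$ is replaced by the energy

$$b_v\int_{y_v}^{x_v}s_v(t)^{\alpha+1}\,dt .$$

*Theorem 6.2:* Assume $a_v,b_v\in[0,D]$, **C2**, and **A4**. For every $\varepsilon\in(0,1/2]$ and $\delta>0$, the variable-rate problem has a causal controller whose expected cost is at most $1+\varepsilon$ times the causal optimum, plus $\delta$. Its number of steps is bounded by (3) with $Z'$ in place of $Z$.

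*Proof:* See the Appendix.

## VII. SUMMARY AND CONCLUSION

We have studied the control of service times in a fixed acyclic max-plus network with exogenous, arbitrarily dependent uncertainty. Given a conditional simulator, the causal optimum can be approached within any fixed relative error, plus a small additive error, in quasi-polynomial time. General convex nonincreasing processing costs require slightly faster servers in our analysis, while power-law costs do not. The proof enforces causality only approximately at the planning stage and restores it exactly through soft quantiles.

The result concerns complexity, and the constants are far too large for direct implementation. It does not cover information that is revealed only by processing a job, service times that must be frozen when service begins, or decisions on the order of jobs. We do not know whether the effort can be made polynomial for fixed $\varepsilon$, or whether the extra speed in Theorem 2.1 can be removed.

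## APPENDIX

*Proof of Theorem 6.1:* Let $\bar u=\max\{1,(nD/\delta)^{1/\alpha}\}$ and $H=D+n\bar u$. Given any policy, replace $x_v$ by $\min(x_v,D+v\bar u)$. The new starting time of $v$ is at most $\min(y_v,D+(v-1)\bar u)$, so the new service time is at least $\min(u_v,\bar u)$. The result is therefore a policy with horizon $H$. Its processing cost has increased by at most $nD\bar u^{-\alpha}\le\delta$. By **C2**, its completion cost has not increased.

Next, let

$$u_0=\min\Big\{1,\frac{\delta}{n^2(D+H+n)^{\alpha'}}\Big\},\qquad\hat\theta_v(u)=\theta_v(u+u_0).$$

The problem with costs $\hat\theta_v,\psi_v$ and horizon $H$ satisfies **A1**–**A3**, with $B,C,H\le(Z')^{O(1)}$. Since $\hat\theta_v\le\theta_v$, its optimal cost is at most $J^*+\delta$. Let $\hat x_v$ and $\hat u_v$ be the completion and service times given by Theorem 2.1 for this problem.

Run that policy virtually, and end operation $v$ at $x_v=\hat x_v+vu_0$. These are stopping times. The start of $v$ is delayed by at most $(v-1)u_0$, so $u_v\ge\hat u_v+u_0$. Consequently,

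$$\theta_v(u_v)\le(1+\varepsilon)^\alpha\,\theta_v\big((1+\varepsilon)(\hat u_v+u_0)\big)\le(1+\varepsilon)^\alpha\,\hat\theta_v\big((1+\varepsilon)\hat u_v\big).$$

By the choice of $u_0$, the delays add at most $\delta$ to the completion costs. Hence

$$J\le(1+\varepsilon)^\alpha\big[(1+\varepsilon)(J^*+\delta)+\delta\big]+\delta .$$

Rescaling $\varepsilon$ and $\delta$ by constants completes the proof. ∎

*Proof of Theorem 6.2:* Replace each operation $v$ by a chain of $k$ pieces, where $k$ is chosen below. Each piece has arrival time $a_v$ and processing cost $b_vk^{-\alpha-1}u^{-\alpha}$. The first piece inherits the predecessors of $v$. The last inherits its successors and its completion cost, and the other pieces have no completion cost.

Any variable-rate controller defines a policy for this split network: end piece $i<k$ when $z_v$ first reaches $i/k$, and end the last piece at $x_v$. By Jensen's inequality, this does not increase the cost. Thus the optimum of the split network is at most the variable-rate optimum.

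Apply Theorem 6.1 to the split network. Fix $v$, and let $u_1,\dots,u_k$ be the service times of its pieces. They are at least $u_0=(kZ')^{-O(1)}$. Define a process $\xi(t)$ that starts from a constant $\xi_0$ at time $y_v$, increases at rate $\varepsilon$, and is multiplied by $e^{-\varepsilon}$ whenever a piece ends. Its values just after these jumps satisfy

$$\xi_i=e^{-\varepsilon}(\xi_{i-1}+\varepsilon u_i).$$

Use the causal rate

$$s_v(t)=\frac1{(1-\varepsilon)k\,\xi(t)},$$

and end $v$ when its last piece ends.

We first check feasibility. Integrating piece by piece gives

$$\int_{y_v}^{x_v}\frac{dt}{\xi}=k-\frac1\varepsilon\ln\frac{\xi_0}{\xi_k},\qquad\xi_k\ge\frac{\varepsilon u_0}2 .$$

Therefore $z_v(x_v)\ge1$, provided that

$$k\ge\varepsilon^{-2}\ln\frac{2\xi_0}{\varepsilon u_0}. \tag{24}$$

We next bound the energy. We have

$$\int_{y_v}^{x_v}\xi^{-\alpha-1}dt=\frac1{\alpha\varepsilon}\sum_{i=1}^k\big(\xi_{i-1}^{-\alpha}-e^{-\alpha\varepsilon}\xi_i^{-\alpha}\big)\le\frac{\xi_0^{-\alpha}}{\alpha\varepsilon}+\sum_{i=1}^k\xi_i^{-\alpha}.$$

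Since $\xi_i\ge e^{-\varepsilon}\xi_{i-1}+(1-e^{-\varepsilon})e^{-\varepsilon}u_i$, convexity gives

$$\xi_i^{-\alpha}\le e^{-\varepsilon}\xi_{i-1}^{-\alpha}+(1-e^{-\varepsilon})e^{\alpha\varepsilon}u_i^{-\alpha}.$$

Summing over $i$ and rearranging yields

$$\sum_{i=1}^k\xi_i^{-\alpha}\le\frac{\xi_0^{-\alpha}}\varepsilon+e^{\alpha\varepsilon}\sum_{i=1}^ku_i^{-\alpha}.$$

The energy of $v$ is thus at most

$$(1-\varepsilon)^{-\alpha-1}\Big[e^{\alpha\varepsilon}\sum_{i=1}^kb_vk^{-\alpha-1}u_i^{-\alpha}+\frac{D(1+1/\alpha)}{\varepsilon\,\xi_0^{\alpha}}\Big].$$

The sum is the processing cost of the pieces of $v$. Choose $\xi_0$ so that the last term in brackets equals $\delta/n$. Then $\xi_0\le(Z'/\varepsilon)^{O(1)}$, and (24) holds for some $k=O(\varepsilon^{-2}\ln(Z'/\varepsilon))$.

The completion costs are those of the split network. The total cost is therefore at most $1+O(\varepsilon)$ times the variable-rate optimum, plus $O(\delta)$. Replacing $n$ by $kn$ does not change the form of (3). Rescaling $\varepsilon$ and $\delta$ completes the proof. ∎
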